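# The Asymptotics of the Minimax Risk in Contaminated Normal Linear Models with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multiple linear model with $p$ normal covariates of known covariance and normal errors of known variance, in which each of $n$ observations is replaced, with probability $r/\sqrt n$, by a draw from an arbitrary distribution. Let $R_p(r)$ be the asymptotic ($n\to\infty$) minimax value, over all estimators, of $n$ times the mean squared Mahalanobis error. It is at least $p+(\pi^2/4)r^2$, the risk of least squares on clean data plus an unavoidable squared bias. We prove that there is a constant $0<c_*<\infty$ such that, if $p\to\infty$ and $r/\sqrt p\to c$, this bound is asymptotically exact if and only if $c=0$ or $c\ge c_*$. For each sufficiently large $c$, it is attained by a randomized estimator whose efficiency on clean data tends to one. The same results hold for normal location, with $\pi/2$ in place of $\pi^2/4$. We do not evaluate $c_*$, or the risk for $0<c<c_*$.

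*AMS 2000 subject classification:* primary 62F35; 62C20; 62J05.

*Key words:* Contamination, deconvolution, efficiency, influence function, Mahalanobis distance, minimax risk.

## 1 Introduction

A robust estimator is judged by its variance at the normal model and by its bias under contamination. In one dimension the two compete: the median has the smallest maximal bias (Huber, 1964), but its efficiency is $2/\pi$. Brown (1983) found that the efficiency of the spatial median tends to one as the dimension grows, and Chaudhuri (1992) found the same for multivariate Hodges-Lehmann estimators. Li, Peng and Tan (2009) reported this behavior in multiple regression, for Theil-Sen estimators based on the Mahalanobis depth.

These findings suggest that robustness may cost nothing when there are many parameters. They concern the variance alone, however. The bias of an estimator with an influence function grows at least like $\sqrt p$ (He and Simpson, 1993; see Section 4). The underlying question is whether one estimator can have the variance of least squares together with the smallest possible bias, when the two contribute comparable amounts to the error.

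The classical setting for this question is that of shrinking neighborhoods, in which the contaminated fraction is $\epsilon=r/\sqrt n$. There the best estimator with an influence function is known (Hampel *et al.*, 1986; Rieder, 1994). Over all estimators, Chen, Gao and Ren (2018) for location and Gao (2020) for regression showed that the minimax squared error has the order $p/n+\epsilon^2$, and that estimators of maximal depth attain this order. Peng and Neykov (2026) give rates near the breakdown point.

Information on constants is available at two extremes. The location estimator of Dalalyan and Minasyan (2022) is efficient when the contamination is negligible. That of Diakonikolas *et al.* (2018) is within a factor $\sqrt2$ of the optimal error when the sampling error is negligible. Donoho and Montanari (2015) found the minimax variance of Huber's M-estimators for proportional $p$ and $n$, with contamination in the error law only. We know of no determination of the minimax constant over all estimators of a $p$-dimensional parameter when $\epsilon^2$ and $p/n$ are comparable and $p$ is large.

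In this article, we find that constant above a threshold and show that the threshold is real. Let $\epsilon=c\sqrt{p/n}$, and let $n\to\infty$ and then $p\to\infty$. In normal regression with known covariate covariance and error variance, the minimax mean squared error is

$$(1+o(1))\Big(\frac pn+\frac{\pi^2}{4}\epsilon^2\Big)$$

for every $c\ge c_*$. The two terms are separate lower bounds, so in this range variance and bias do not compete at all. For $0<c<c_*$ the formula is false.

The main difficulty is that the direction of the contamination cannot be estimated consistently at this scale. We show that the distribution of the data *along that unknown direction* can nevertheless be estimated consistently. The contamination has a nonnegative density, and this confines the parameter to a set in which every triangle has a short perimeter. When the set is nearly a segment of maximal length, a quadratic statistic converts any remaining hidden bias into information about which end of the segment is the true one.

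Several ingredients have earlier sources. The two-point lower bound follows Huber (1964) and He and Simpson (1993). Filtering the data until only a few bad directions remain, and then solving a geometric problem in their span, is the approach of Diakonikolas *et al.* (2018). The deconvolution is of the kind used in measurement error models (Stefanski, 1989). Lemma 2 is a three-point relative of Linhart's (1977) inequality between mean width and circumradius.

Section 2 defines the risk, reduces it to a Gaussian problem and gives the lower bounds. Section 3 states the main theorems. Section 4 compares the result with classical estimators, and Section 5 contains the proofs.

## 2 The Minimax Risk and Its Gaussian Form and Lower Bounds

In this section, we describe the two models and put them in a common form.

**The Models.** Known covariances can be removed by a linear transformation, which turns the Mahalanobis norm into the Euclidean norm $|\cdot|$. There are two cases for the law $P_\beta$, $\beta\in\mathbb R^p$, of a clean observation.

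*Case i. Regression.* We observe $(x_j,y_j)$, where $y_j=x_j^\top\beta+\varepsilon_j$, and $x_j\sim\mathcal N(0,I_p)$ and $\varepsilon_j\sim\mathcal N(0,1)$ are independent.

*Case ii. Location.* We observe $x_j\sim\mathcal N(\beta,I_p)$.

The data are $n$ independent draws from $(1-r/\sqrt n)P_\beta+(r/\sqrt n)Q$, where $r$ is known and $Q$ is arbitrary. In Case i, $Q$ affects both covariates and responses. For a sequence $\hat\beta=(\hat\beta_n)$ of possibly randomized estimators, put

$$R(\hat\beta;r)=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\beta,Q}\mathbb E\big(n|\hat\beta_n-\beta|^2\wedge M\big),\qquad R_p(r)=\inf_{\hat\beta}R(\hat\beta;r).\tag{1}$$

**A Common Form.** Represent an observation by a pair $(x,\sigma)$. In Case i take $x=\operatorname{sign}(\varepsilon_j)x_j$ and $\sigma=|\varepsilon_j|$. In Case ii take $x=x_j-\beta$ and $\sigma=1$. Under the clean law $\mu$ of the pair, $x$ is standard normal and independent of $\sigma$, and $\mathbb E\sigma^2=1$. The score for $\beta$ is $\ell=\sigma x$. Put

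$$\gamma=\mathbb E\sigma,\qquad\kappa=\sqrt{\pi/2}\,/\gamma .$$

Thus $\kappa^2=\pi^2/4$ in Case i and $\kappa^2=\pi/2$ in Case ii.

**The Gaussian Problem.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and let $W$ be a white noise on this space. Define

$$\mathcal F_c=\{f\in L^2(\mu):f\ge0,\ \langle f,1\rangle=c\},\qquad a=a(f)=\langle f,\ell\rangle\in\mathbb R^p.$$

Here $f$ is the rescaled density of the contamination, and $a$ is the bias it causes in the efficient estimator. Suppose that we observe

$$Y(k)=\langle f-a^\top\ell,k\rangle+p^{-1/2}W(k),\qquad k\in L^2(\mu),\tag{2}$$

and let $\rho_p(c)=\inf_{\hat a}\sup_{f\in\mathcal F_c}\mathbb E_f|\hat a-a|^2$. The following reduction uses standard arguments.

**Theorem 1.** *For all $p$ and $c>0$, $R_p(c\sqrt p)=p\{1+\rho_p(c)\}$. Moreover, every estimator $\hat a$ in (2) yields a sequence $\hat\beta$ with*

$$R(\hat\beta;c\sqrt p)\le p\Big(1+\sup_{f\in\mathcal F_c}\mathbb E_f|\hat a-a|^2\Big),\qquad R(\hat\beta;0)\le p\big(1+\mathbb E_{f\equiv c}|\hat a|^2\big).$$

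**Lower Bounds.** The contamination can conceal the sign of its bias. If it is weak, it can also conceal the direction.

**Theorem 2.** *For all $p$ and $c>0$, $\rho_p(c)\ge\kappa^2c^2$, so that $R_p(r)\ge p+\kappa^2r^2$. If $c<1/4$, then also*

$$\rho_p(c)\ge\tfrac12\gamma^2c^2\{\Phi^{-1}(1-4c^2)\}^2,\tag{3}$$

*where $\Phi$ is the standard normal distribution function.*

## 3 Asymptotic Minimaxity

In this section, we state the main results. Both hold in Case i and in Case ii.

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. For every fixed $c\ge c_1$ there are sequences of randomized estimators $\hat\beta^{(p)}$, depending on $c$, such that as $p\to\infty$,*

$$\frac{R(\hat\beta^{(p)};c\sqrt p)}{p}\to1+\kappa^2c^2,\qquad\frac{R(\hat\beta^{(p)};0)}{p}\to1 .$$

By Theorem 2, these estimators are asymptotically minimax under contamination. The second limit says that they are also asymptotically efficient without it.

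**Theorem 4.** *In each case there is a constant $c_*\in(0,c_1]$ such that, whenever $r_p>0$ and $r_p/\sqrt p\to c\in[0,\infty]$,*

$$\frac{R_p(r_p)}{p+\kappa^2r_p^2}\to1\quad\text{if and only if}\quad c=0\ \text{ or }\ c\ge c_* .$$

**Remark 1.** Comparing the two bounds in Theorem 2 gives $c_*>0.025$ in Case i and $c_*>0.09$ in Case ii. We have not computed a numerical value of $c_1$.

**Remark 2.** The limit in $n$ is taken before the limit in $p$, as in the efficiency calculations of Brown (1983) and Li, Peng and Tan (2009). We give no bound on the sample size needed and make no claim of computational efficiency. Normality and the known covariances are used in the proof of Theorem 3.

## 4 Efficiency Consideration

In this section, we compare Theorem 3 with the risks of familiar estimators. The radius $r=c\sqrt p$ corresponds to about $c\sqrt{np}$ outliers.

Suppose that a regular estimator is asymptotically linear with influence function $\varphi$. This covers the usual M-estimators and, through the Hájek projection, estimators of Theil-Sen type. Contamination by a law $Q$ with bounded density relative to $P_\beta$ shifts the limiting distribution by $r\int\varphi\,dQ$. The information inequality gives $\mathbb E|\varphi|^2\ge p$. Hence (compare Rieder, 1994, Chapter 5)

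$$R(\hat\beta;r)\ge\mathbb E|\varphi|^2+r^2\operatorname{ess\,sup}|\varphi|^2\ge p(1+r^2).$$

Table 1 summarizes Case i for fixed $c\ge c_1$ and $p\to\infty$.

Table 1

| Estimator | Risk on clean data | Maximal risk at $r=c\sqrt p$ |
|---|---|---|
| Least squares | $p$ | $\infty$ |
| Regular and asymptotically linear | at least $p$ | at least $p+c^2p^2$ |
| Deepest regression (Gao, 2020) | $O(p)$ | $O((1+c^2)p)$ |
| Theorem 3 | $(1+o(1))p$ | $(1+\pi^2c^2/4+o(1))p$ |
| Lower bound for all estimators | $p$ | $(1+\pi^2c^2/4)p$ |

Thus an estimator with an influence function misses the minimax risk by a factor of order at least $p$, even if its efficiency tends to one. Robustness at no cost in efficiency is possible, but it requires estimators outside that class.

## 5 Proofs

In this section, we prove Theorems 1 and 2, then two lemmas, and then Theorems 3 and 4. The letter $C$ denotes absolute constants, $u$ is a unit vector, $G$ is a standard normal variable, and $[s]_\tau=\max(-\tau,\min(s,\tau))$.

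We use the following form of Dudley's inequality (Vershynin, 2018, Section 8.1). Let $Z$ be a continuous centered process on the unit sphere of $\mathbb R^p$. Suppose that $Z(u)$ and $Z(u)-Z(u')$ are sub-Gaussian with variance proxies $A^2/p$ and $A^2|u-u'|^2/p$. Then

$$\mathbb P\big(\sup_u|Z(u)|>CAs\big)\le2e^{-ps^2},\qquad s\ge1.\tag{4}$$

To check the hypothesis we use the inequality

$$\mathbb E\{k(u^\top x)-k(u'^\top x)\}^2\le|u-u'|^2\,\mathbb E\{k'(G)^2\},\tag{5}$$

which follows from the Hermite expansion of $k$ and $1-q^j\le j(1-q)$ for $|q|\le1$.

**Proof of Theorem 1.** *Lower bound.* Fix $\beta_0$ and form $(x,\sigma)$ relative to $\beta_0$. Take $\beta=\beta_0+\sqrt{p/n}\,\theta$ and $dQ=(f/c)\,dP_{\beta_0}$, with $f\in\mathcal F_c$. The law of an observation is differentiable in quadratic mean with score $\sqrt p\,(\theta^\top\ell+f-c)$. The experiments therefore converge to the observation of

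$$X(k)=\langle f+\theta^\top\ell,k\rangle+p^{-1/2}W(k),\tag{6}$$

with loss $p|\hat\theta-\theta|^2$.

Now $X(\ell)\sim\mathcal N(\theta+a,I_p/p)$. The restriction of $X$ to the orthogonal complement of the components of $\ell$ is independent of $X(\ell)$. Completed with simulated noise along $\ell$, this restriction is the process $Y$ in (2).

By the Hájek-Le Cam theorem, the asymptotic maximal risk is at least the minimax risk in (6). By the Hunt-Stein theorem, the latter can be computed over estimators that are equivariant under translations of $\theta$ (see Le Cam, 1986, for both). Such estimators have the form $X(\ell)-\hat a(Y)$ and risk $p(1+\mathbb E|\hat a-a|^2)$.

*Upper bound.* Spend a small fraction $\lambda$ of the sample on a pilot $\beta_0$ that is $\sqrt n$-consistent uniformly in $\beta$ and $Q$, such as the estimator of maximal depth (Chen, Gao and Ren, 2018; Gao, 2020). The remaining $m$ observations have contamination at most $c\sqrt{p/m}$. By mixing $Q$ with $P_\beta$ we may take it equal to this value. Outside an event of arbitrarily small probability, $\theta=\sqrt{m/p}\,(\beta-\beta_0)$ lies in a fixed ball.

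Form the pairs $(x,\sigma)$ relative to $\beta_0$, with empirical law $\mathbb P_m$. Let $\mathcal P$ be a finite partition into cells $A$ of positive $\mu$-measure. The statistics $\sqrt{m/p}\,\{\mathbb P_m(A)-\mu(A)\}+c\mu(A)$ have means

$$cQ(A)+\langle\theta^\top\ell,\mathbf 1_A\rangle+o(1).$$

Add $p^{-1/2}G\mu(A)$ to each, with a single independent $G$. They are then uniformly asymptotically normal, with the law of $(X(\mathbf 1_A))$ for $f=\sum_Ac\,Q(A)\mathbf 1_A/\mu(A)\in\mathcal F_c$. After a little further Gaussian noise is added, the approximation holds in total variation up to an arbitrarily small error.

Complete these statistics with simulated white noise on the orthogonal complement of the $\mathcal P$-measurable functions. This produces (6) with $\mathbb E(\ell\mid\mathcal P)$ in place of $\ell$, which is arbitrarily close to (6) in total variation when $\mathcal P$ is fine enough. Apply $X(\ell)-\hat a(Y)$. For a truncated loss the risks are arbitrarily close to those in (6), up to the factor $n/m$. Without contamination, $Q=P_\beta$ and $f\to c$. Letting $\lambda$ and the approximation errors tend to zero slowly with $n$ gives both inequalities. □

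**Proof of Theorem 2.** Fix $u$ and let $f_\pm=\kappa c\,\sigma(|u^\top x|\pm u^\top x)$. Both functions belong to $\mathcal F_c$, and $a(f_\pm)=\pm\kappa cu$. They give the same signal $\kappa c\,\sigma|u^\top x|$ in (2). Hence $\rho_p(c)\ge\kappa^2c^2$.

For (3), let $\tau=\Phi^{-1}(1-4c^2)$, let $u$ be uniform on the sphere, and take $f=\mathbf 1\{u^\top x>\tau\}/(4c)$. Then $a=Au$ with $A\ge\gamma c\tau$, and $\|f-a^\top\ell\|_2\le\|f\|_2=1/2$. The mutual information $I$ between $u$ and $Y$ is at most the mean Kullback-Leibler divergence from pure noise, so $I\le p/8$.

For a fixed unit vector $v$, $\mathbb E\exp(su^\top v)\le\exp\{s^2/(2p)\}$. The variational formula for relative entropy then gives $\mathbb E\,u^\top v(Y)\le\sqrt{2I/p}\le1/2$ for every unit vector $v(Y)$. Thus $\bar u=\mathbb E(u\mid Y)$ satisfies $\mathbb E|\bar u|^2\le\mathbb E|\bar u|\le1/2$, and the Bayes risk is at least $A^2/2$. □

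**Lemma 1.** *There are bounded constants $A_\tau$, $\tau\ge1$, with $A_\tau\to0$ as $\tau\to\infty$, and estimators $\tilde a$ in (2) such that, for all $p$, $c$ and $f\in\mathcal F_c$,*

$$\mathbb P\{|\tilde a-a|>C(c\tau+A_\tau s)\}\le2e^{-ps^2},\qquad s\ge1.$$

*In particular, $\sup_p\rho_p(c)$ is finite and tends to zero as $c\to0$.*

*Proof.* Let $\lambda_\tau=\mathbb E(\sigma G[\sigma G]_\tau)$, which increases to one. Let $k_u=[u^\top\ell]_\tau-\lambda_\tau u^\top\ell$. Since the signal in (2) is orthogonal to $\ell$,

$$Y(k_u)+\lambda_\tau u^\top a=\langle f,[u^\top\ell]_\tau\rangle+p^{-1/2}W(k_u).$$

Let $\tilde a$ minimize $\sup_u|Y(k_u)+\lambda_\tau u^\top\tilde a|$. Then

$$\lambda_\tau|\tilde a-a|\le2c\tau+2p^{-1/2}\sup_u|W(k_u)|.$$

Apply (4) and (5) with $A_\tau^2=\mathbb E\,\sigma^2(\mathbf 1\{|\sigma G|<\tau\}-\lambda_\tau)^2$. □

**Lemma 2.** *Let $K$ be a nonempty compact set in a Euclidean space. Suppose that every triangle with vertices in $K$, degenerate or not, has perimeter at most $4B$. Let $s\pm Le$, with $|e|=1$, be two points of $K$ at maximal distance, and let $\Delta=B-L\ge0$.*

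*(i) If $L<8B/9$, then $K$ lies in a ball of squared radius $8B^2/9$.*

*(ii) If $L\ge8B/9$, $b\in K$ and $\delta=1-|e^\top(b-s)|/B$, then $\Delta\le B\delta$, the distance from $b$ to the line $s+\mathbb Re$ is at most $2B\sqrt\delta$, and $|b-s|^2\le B^2(1-\delta/5)$.*

*Proof.* Suppose that a subset of $K$ has diameter $2L'\ge4B/3$, attained at two points. The distances $r_1,r_2$ from these to a third point of the subset satisfy $r_i\le2L'$ and $r_1+r_2\le2L'+4(B-L')$. By convexity,

$$r_1^2+r_2^2\le4L'^2+16(B-L')^2.\tag{7}$$

(i) Center the smallest ball containing $K$ at the origin, and let $R$ be its radius. The origin is in the convex hull of $K'=\{b\in K:|b|=R\}$. Let $b_1,b_2$ attain the diameter $2L'\le2L$ of $K'$. Some $b_3\in K'$ has $b_3^\top(b_1+b_2)\le0$, and its distances to $b_1,b_2$ satisfy $r_1^2+r_2^2\ge4R^2$.

If $L'\le2B/3$, this gives $R^2\le2L'^2\le8B^2/9$. Otherwise (7) gives $R^2\le L'^2+4(B-L')^2$, which is at most $8B^2/9$ for $2B/3\le L'\le8B/9$.

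(ii) Maximality of the distance gives $|e^\top(b-s)|\le L$, that is, $\Delta\le B\delta$. The point $b$ lies in the ellipsoid with foci $s\pm Le$ and major semi-axis $L+2\Delta$. Its squared distance from the line is therefore at most $4B\Delta$, and

$$|b-s|^2\le B^2(1-\delta)+4B\Delta .$$

By (7) and the parallelogram law, we also have $|b-s|^2\le L^2+8\Delta^2\le B^2-B\Delta$. Average the two bounds with weights $1/5$ and $4/5$. □

**Proof of Theorem 3.** Let $\alpha\in(0,1/10]$ be an absolute constant to be chosen at the end, and put $T=10/\alpha$. Constants $C$, and those implied by $O(\cdot)$, do not depend on $\alpha$. Constants $C_\alpha$ depend only on $\alpha$. Fix $c\ge c_1\ge1$, where $c_1$ is large in terms of $\alpha$. Fix $\eta\in(0,1)$ and put $B=(1+\eta)\kappa c$, so that $c\le B\le\pi c$.

The construction uses a large integer $N$. "With high probability" and $o(1)$ refer to convergence in probability, uniformly over $\mathcal F_c$, as $p\to\infty$ and then $N\to\infty$. We construct $\hat a$ with three properties:

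- $\mathbb E|\hat a-a|^4\le Cc^4$;
- $|\hat a-a|\le B$ with high probability;
- $\hat a=0$ with high probability when $f\equiv c$.

Letting $\eta\to0$ and $N\to\infty$ slowly with $p$, and applying Theorems 1 and 2, then proves the theorem. For the second limit we also use the classical bound $R(\hat\beta;0)\ge p$.

By randomization, $Y$ can be split into independent copies with the same signal and noise variances $1/(p\lambda_i)$, where $\sum\lambda_i=1$. We use fewer than twenty copies with $\lambda_i=1/20$, one of which is split further in Step 2. Every copy is denoted by $Y$, and is used conditionally on the earlier ones.

*Step 1. A preliminary test and a pilot.* Let $H(s)=\exp(Ts-T^2/2)$, so that $\mathbb EH(G)=1$ and $\mathbb E\,GH(G)=T$. Then

$$Y(H(u^\top x))=\langle f,H(u^\top x)\rangle-\gamma Tu^\top a+Z(u),$$

where $\sup|Z|\le C_\alpha\le c$ with high probability by (4). If the left side is at most $2c$ for all $u$, set $\hat a=0$. This happens with high probability when $f\equiv c$. Whenever it happens, $f\ge0$ implies $\gamma T|a|\le2c+\sup|Z|$, so the first two properties hold on this event.

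Otherwise take $\tilde a$ from Lemma 1 with $\tau=1$, and put $t=a-\tilde a$. Then $\mathbb E|t|^4\le Cc^4$, and $|t|\le C_0c$ with high probability for an absolute constant $C_0$. We add the known signal $\tilde a^\top\ell$ to the unused copies, so that their signal is $f-t^\top\ell$. It remains to find $\hat t$, with $|\hat t|\le Cc$ always, such that $|t-\hat t|\le B$ with high probability. We then set $\hat a=\tilde a+\hat t$.

*Step 2. Filtering.* We find a known weight $0\le w\le1$, supported on $|x|^2\le2p$, and a known subspace $E$ of dimension less than $N$. With high probability they satisfy

$$\int(1-w)\,d\mu\le C_\alpha N^{-1/2},\qquad\|(1-w)t^\top\ell\|_2\le\epsilon_N:=C_\alpha cN^{-1/8},\tag{8}$$

and, for all $u\perp E$,

$$|u^\top t|\le\alpha B,\qquad\int(u^\top x)^4wf\,d\mu\le20c.\tag{9}$$

Let $\psi(s)=s^4+H(s)$ and $\psi_u=\psi(u^\top x)$, so that $\int\psi_u\,d\mu=4$. Let $J$ be an integer that bounds $\psi$ on $[-\sqrt{2p},\sqrt{2p}]$. Split one copy into $J$ equal parts $Y_1,\dots,Y_J$. Start with $w_0=\mathbf 1\{|x|^2\le2p\}$ and $\hat Z_0(u)=Y(w_0\psi_u)$.

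At round $j<J$, stop unless there are orthonormal $u_1,\dots,u_N$ with $\hat Z_j(u_i)>8c$ for every $i$. If there are, put

$$F=\frac1N\sum_i\psi_{u_i},\qquad D_j=\frac{w_j(F-4)_+}{J},$$

and update

$$w_{j+1}=w_j-D_j,\qquad\hat Z_{j+1}(u)=\hat Z_j(u)-Y_{j+1}(D_j\psi_u).$$

We have $0\le D_j\le w_j$. The $\psi_{u_i}$ are independent under $\mu$, so $\int D_j\,d\mu\le C_\alpha/(J\sqrt N)$. Thus, for large $p$, every $w_j$ satisfies the first bound in (8). The second bound follows from Hölder's inequality.

Let $Z_j(u)=\langle f-t^\top\ell,w_j\psi_u\rangle$. Then $\hat Z_j-Z_j$ is a martingale in $j$ with conditionally Gaussian increments. The difference of an increment between $u$ and $u'$ has conditional variance

$$\frac{20J}{p}\|D_j(\psi_u-\psi_{u'})\|_2^2\le\frac{20}{pJ}\|F\|_4^2\,\|\psi_u-\psi_{u'}\|_4^2\le\frac{C_\alpha|u-u'|^2}{pJ}.$$

The increment at $u$ itself has variance at most $C_\alpha/(pJ)$. The initial term obeys the same bounds without $J$. Stop the martingale when its supremum norm first exceeds $c$, and apply (4) to the stopped process. If $c_1$ is large enough, then $|\hat Z_j(u)-Z_j(u)|\le c$ for all $j$ and $u$ with high probability.

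By (8), uniformly in $j$ and $u$,

$$\langle f,w_j\psi_u\rangle=Z_j(u)+\gamma Tu^\top t+o(1).\tag{10}$$

In a round that does not stop, average (10) over the $u_i$. Since $|N^{-1}\sum u_i^\top t|\le|t|/\sqrt N$, we get $\langle f,w_jF\rangle\ge6c$, and hence $\langle f,D_j\rangle\ge2c/J$. The total mass of $f$ is $c$, so the procedure stops after at most $J/2$ updates.

Let $w$ be the final weight. Let $E$ be spanned by a maximal orthonormal family of directions with $\hat Z_j>8c$. For $u\perp E$, (10) gives

$$0\le\langle f,w\psi_u\rangle\le10c+\gamma Tu^\top t.$$

Applying this to both $u$ and $-u$ proves (9).

From now on write $d\nu=wf\,d\mu$ and $d\Lambda=w(f-t^\top\ell)\,d\mu$. The measure $\nu$ is nonnegative, with mass at most $c$. The signed measure $\Lambda$ is observable through $Y(wk)$. By (8),

$$|\Lambda(k)-\nu(k)+\langle t^\top\ell,k\rangle|\le\epsilon_N\|k\|_2.\tag{11}$$

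Also $\int\{1+(u^\top x)^4\}\,d|\Lambda|\le Cc$ for $u\perp E$.

*Step 3. A known subspace.* For $j=1,\dots,N$, estimate the vector $\int(\sigma-j)_+x\,d\Lambda$ by $Y(w(\sigma-j)_+x)$. The error is centered normal, with covariance at most $(20/p)\,\mathbb E(\sigma-j)_+^2\,I_p$. Its norm is therefore at most $Cj^{-5}$ with high probability.

Since $\langle f-t^\top\ell,\ell\rangle=\tilde a$, we can estimate $\int\sigma x\,d\Lambda$ by $\tilde a-Y((1-w)\ell)$. By (8), the error is $o(1)$.

Let $V_0$ be spanned by $E$, these $N+1$ estimates and one fixed nonzero vector. For all $u\perp V_0$, (9) holds and

$$\int\sigma u^\top x\,d\Lambda=o(1),\qquad\Big|\int(\sigma-j)_+u^\top x\,d\Lambda\Big|\le Cj^{-5},\quad1\le j\le N.\tag{12}$$

*Step 4. An unknown subspace and its marginal.* Let $x_\perp$ be the projection of $x$ on $V_0^\perp$. Let $\mathcal V$ be a $1/10$-net of the unit sphere of $V_0$, of size bounded in terms of $N$. Consider the generators

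$$\int x_\perp\,d\Lambda,\qquad\int\operatorname{sign}(v^\top x)\,x_\perp\,d\Lambda,\quad v\in\mathcal V.\tag{13}$$

Their norms are at most $Cc$. A copy of $Y$ gives each of them plus a Gaussian vector with covariance at most $(20/p)I_p$. Inner products between two copies therefore estimate their Gram matrix consistently as $p\to\infty$.

Symmetrize and diagonalize this estimate. For each eigenvalue $\lambda\ge N^{-2}$, combine the generators according to its unit eigenvector and divide by $\sqrt\lambda$. This gives unknown vectors $q_1,\dots,q_d$, whose Gram matrix tends to the identity as $p\to\infty$. Let $V_1$ be their span, with the symmetric orthonormalization of the $q_i$ as its basis. Every generator is within $o(1)$ of $V_1$.

Put $V=V_0\oplus V_1$, and let $\Pi$ be the projection on $V^\perp$. Let $z=(z_0,z_1)$ and $b=(b_0,b_1)$ be the coordinates in $V$ of $x$ and $t$. Write

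$$h=\Pi t,\qquad M(k)=\int k\,\Pi x\,d\Lambda .$$

By (9), $|b_1|^2+|h|^2\le\alpha^2B^2$.

**Claim.** *Let $k$ and $k^*$ be known functions of $(z,\sigma)$ with values in $[-1,1]$ that are $N$-Lipschitz in $z_1$. Then $\Lambda(k)$ and $M(k)^\top M(k^*)$ can be estimated within $1/N$ with high probability. This holds simultaneously for a family of functions whose size is bounded in terms of $N$.*

Each $q_i$ has the form $\int k_ix_\perp\,d\Lambda$, where $k_i$ is known and bounded in terms of $N$. A fresh copy thus gives the $q_i$ with jointly Gaussian errors of known covariance. By adding simulated noise we obtain $\hat q_i=q_i+g_i$, where the $g_i$ are independent $\mathcal N(0,\omega^2I/p)$ vectors in $V_0^\perp$ and $\omega$ depends only on $N$.

First let $k=k_0(z_0,\sigma)\exp(\mathrm i\sum_i\tau_iq_i^\top x)$, with $|k_0|\le1$, and define

$$\hat k=k_0(z_0,\sigma)\exp\Big(\mathrm i\sum_i\tau_i\hat q_i^\top x+\frac{\omega^2|\tau|^2|x_\perp|^2}{2p}\Big).$$

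This function is known, and on the support of $w$ it is bounded uniformly in $p$. Its expectation over the $g_i$ is $k$. The covariance of its values at two points of that support has modulus at most

$$\big|\exp(\omega^2|\tau|^2x_\perp^\top x_\perp'/p)-1\big|\le C'|x_\perp^\top x'_\perp|/p,$$

where $C'$ denotes constants that do not depend on $p$ or $f$. The moment bound for $|\Lambda|$ gives $\iint(x_\perp^\top x'_\perp)^2\,d|\Lambda|\,d|\Lambda|\le C'p$. By the Cauchy-Schwarz inequality,

$$\operatorname{Var}\int\hat k\,d\Lambda+\sup_{u\perp V_0}\operatorname{Var}\int\hat k\,u^\top x\,d\Lambda\le C'p^{-1/2}.$$

Hence, with another copy, $Y(w\hat k)$ is consistent for $\Lambda(k)$. Likewise, $Y(w\hat kx_\perp)$ is unbiased for $\int kx_\perp\,d\Lambda$. Its second moment is bounded, and its covariance tends to zero in operator norm. The inner product of two independent vectors with these properties is consistent for the inner product of their means. A fresh observation of $q_i$ has the same properties. We can therefore estimate the inner products among $\int kx_\perp\,d\Lambda$, $\int k^*x_\perp\,d\Lambda$ and the $q_i$, and thus estimate $M(k)^\top M(k^*)$.

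For general $k$, extend it periodically in $z_1$ from a large cube and take a Fejér mean. This is a trigonometric polynomial in $z_1$, with coefficients depending on $(z_0,\sigma)$. It is bounded by one, and is uniformly close to $k$ on the cube of half the size. By the moment bound, the complement of that cube contributes arbitrarily little to $\Lambda(k)$ and to $\int kx_\perp\,d\Lambda$. The same bound shows that replacing $z_1$ by $(q_i^\top x)_i$ has a vanishing effect as $p\to\infty$. The cube and the degree depend only on $N$ and $c$. This proves the claim.

*Step 5. The feasible set.* Choose $R_N$ so that $\mu\{|(z,\sigma)|>R_N-1\}\le1/N$. Let $\mathcal T$ consist of the $N$-Lipschitz functions of $(z,\sigma)$ with values in $[0,1]$ and support in the ball of radius $R_N$. This class is compact in the supremum norm. Applying the claim to a finite net gives estimates with $\sup_{\mathcal T}|\hat\Lambda(k)-\Lambda(k)|\le Cc/N\le\epsilon_N$. Define

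$$K=\Big\{b':\ |b'|\le C_0c,\ \ |b'_1|\le\alpha B,\ \ \hat\Lambda(k)+\int k\,\sigma b'^\top z\,d\mu\ge-2\epsilon_N\ \text{ for all }k\in\mathcal T\Big\}.$$

This compact set is known in coordinates, because $z$ is standard normal under $\mu$. Since $\nu\ge0$, (11) shows that $b\in K$ with high probability. If $K$ is empty, set $\hat t=0$.

Uniformly over $b^1,b^2,b^3\in K$ and over $\sqrt N$-Lipschitz functions $k$ of $(z,\sigma)$ with values in $[0,1]$,

$$\Lambda(k)+\int k\,\sigma\min_i(b^{i\top}z)\,d\mu\ge-o(1).\tag{14}$$

To see this, let $\chi_1,\chi_2,\chi_3$ sum to one, with $\chi_i$ proportional to $\exp(-\sqrt N\,b^{i\top}z)$. Then $\sum_i\chi_ib^{i\top}z$ is within $N^{-1/2}\log3$ of the minimum. Let $\chi_0$ be a $1$-Lipschitz cutoff that equals one up to radius $R_N-1$ and vanishes beyond $R_N$. For large $N$, $k\chi_0\chi_i\in\mathcal T$. Apply the constraint for $b^i$ to this function and sum over $i$. This gives (14) for $k\chi_0$. For $k(1-\chi_0)$, the $\nu$-integral is nonnegative and the $\mu$-integrals are $O(c/\sqrt N)$.

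Take $k=1$ in (14). We have $\Lambda(1)\le c+o(1)$. By Cauchy's perimeter formula, $\mathbb E\max_i(-b^{i\top}z)$ is the perimeter of the triangle divided by $2\sqrt{2\pi}$. Thus every triangle in $K$ has perimeter at most $4\kappa c+o(1)$.

With high probability, then, Lemma 2 applies to $K$, and $\Delta\ge\eta\kappa c/2$. We use the notation of that lemma. If $L<8B/9$, let $\hat t$ be the $V_0$-component of the center of the smallest ball containing $K$. Then

$$|t-\hat t|^2\le8B^2/9+\alpha^2B^2\le B^2,$$

as required.

Assume from now on that $L\ge8B/9$. Write $e=(e_0,e_1)$ and $s=(s_0,s_1)$ according to $V_0\oplus V_1$. Then $|s_1|\le\alpha B$ and $|e_1|\le9\alpha/8$. Let $\delta$ be as in Lemma 2 for the true point $b$. Since $\delta\ge\Delta/B\ge\eta/4$, terms that are $o(1)$ can be absorbed into powers of $\delta$.

*Step 6. The unknown component of the midpoint.* We show that

$$|s_1|\le CB\delta^{5/8}.\tag{15}$$

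Define a signed measure $g$ by

$$g(k)=\Lambda(k)+\int k\,\sigma(s^\top z-L|e^\top z|)\,d\mu .$$

By (14) for the points $s\pm Le$, we have $g(k)\ge-o(1)$ for the functions $k$ allowed there. The total mass of $g$ is small:

$$g(1)\le c+o(1)-\gamma L\sqrt{2/\pi}\le(B-L)/\kappa\le B\delta.\tag{16}$$

Suppose that $s_1\ne0$, and let $\zeta=s_1^\top z_1/|s_1|$. By (12), $g(\sigma\zeta)=|s_1|+o(1)$. Put $j=\lceil\delta^{-1/8}\rceil$ and $R=\delta^{-1/4}$, both of which are bounded in terms of $\eta$. Split

$$\sigma\zeta=(\sigma-j)_+\zeta+(\sigma\wedge j)(\zeta-[\zeta]_R)+(\sigma\wedge j)[\zeta]_R .$$

The $g$-integral of the first term is at most $CBj^{-5}$, by (12) and the tail of $\sigma$. That of the second is at most $CBjR^{-3}$, because $\int\zeta^4\,d|g|\le CB$. For the third, apply $g(k)\ge-o(1)$ to

$$k=\frac12-\frac{(\sigma\wedge j)[\zeta]_R}{2jR}.$$

By (16), the third integral is at most $jRB\delta+o(1)$. Each of these bounds is $O(B\delta^{5/8})$, which proves (15).

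*Step 7. The component outside $V$.* Let $\varsigma\in\{-1,1\}$ be the unknown sign for which $e^\top(b-s)=\varsigma B(1-\delta)$. We construct an approximation to $\varsigma|h|^2$.

Let $\chi=[\sqrt N\,e^\top z]_1$. The function $k=(1-\varsigma\chi)/2$ is a smoothed indicator of a half-space, and we first show that $\nu$ gives it little mass. Both $k$ and $1-k$ are allowed in (14), so $g(k)\le g(1)+o(1)$. By (11),

$$\begin{aligned}\nu(k)&=g(k)+\gamma\int k\{(b-s)^\top z+L|e^\top z|\}\,d\mu+o(1)\\&\le B\delta+\frac{\gamma\{L-B(1-\delta)\}}{\sqrt{2\pi}}+o(1)\ \le\ CB\delta .\end{aligned}$$

Hölder's inequality and (9) now give $|\int k\xi\,\Pi x\,d\nu|\le CB\delta^{3/4}$ for every function $\xi$ of $z$ with $|\xi|\le1$. Under $\mu$, $\Pi x$ is independent of $(z,\sigma)$. Hence (11) yields

$$M((1-\varsigma\chi)\xi)=-\gamma h\int(1-\varsigma\chi)\xi\,d\mu+O(B\delta^{3/4}),\tag{17}$$

where the remainder is bounded in Euclidean norm.

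Choose $v\in\mathcal V$ within $1/10$ of $e_0/|e_0|$, and let $S=\operatorname{sign}(v^\top x)$. The angle between $v$ and $e$ is less than $1/4$, so the known number $\varrho=\int\chi S\,d\mu$ is at least $1/2$. The generators (13) are within $o(1)$ of $V$, so $M(1)=o(1)$ and $M(S)=o(1)$. Taking $\xi=1$ and $\xi=S$ in (17), we obtain

$$M(\chi)=\varsigma\gamma h+O(B\delta^{3/4}),\qquad M(\chi S)=-\gamma\varrho h+O(B\delta^{3/4}).$$

The sign $\varsigma$ appears in the first relation only. Consequently,

$$\Theta:=-\frac{M(\chi)^\top M(\chi S)}{\gamma^2\varrho}=\varsigma|h|^2+O(B\delta^{3/4}|h|+B^2\delta^{3/2}).$$

Estimate $\Theta$ by the claim in Step 4, and let $\hat\Theta$ be the estimate clipped to $[-\alpha B^2,\alpha B^2]$. This interval contains $\varsigma|h|^2$, so clipping does not increase the distance to that value. Therefore

$$\varsigma\hat\Theta\ge\tfrac34|h|^2-CB^2\delta^{3/2},\qquad|\hat\Theta|\le2|h|^2+CB^2\delta^{3/2}.\tag{18}$$

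*Step 8. The estimator.* Define

$$\hat t=s_0+\frac{\hat\Theta/B+e_1^\top s_1}{|e_0|^2}\,e_0 .$$

This vector lies in the known subspace $V_0$, so it is a statistic, and its norm is at most $Cc$. In coordinates, $m=\hat t-s$ satisfies

$$e^\top m=\hat\Theta/B,\qquad|m|\le C(|s_1|+|\hat\Theta|/B).$$

By (15), (18) and the clipping,

$$|m|\le C(B\delta^{5/8}+|h|^2/B)\qquad\text{and}\qquad|m|\le C\alpha B.\tag{19}$$

The error is

$$|t-\hat t|^2=|b-s|^2-2(b-s)^\top m+|m|^2+|h|^2.\tag{20}$$

By Lemma 2, $|b-s|^2\le B^2(1-\delta/5)$ and

$$(b-s)^\top m\ge(1-\delta)\varsigma\hat\Theta-2B\sqrt\delta\,|m|.$$

Substituting these, (18) and the first bound in (19) into (20) gives

$$|t-\hat t|^2\le B^2\Big(1-\frac\delta5+C\delta^{9/8}\Big)-|h|^2\Big(\frac12-C\sqrt\delta-C\alpha^2\Big).$$

The constants do not depend on $\alpha$. There is therefore an absolute $\delta_0>0$ such that the right side is at most $B^2$ whenever $\delta\le\delta_0$ and $\alpha$ is small.

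If $\delta>\delta_0$, use instead the second bound in (19) and $|h|\le\alpha B$. Then (20) gives

$$|t-\hat t|^2\le B^2(1-\delta_0/5+C\alpha),$$

which is again at most $B^2$ for small $\alpha$. These two requirements fix $\alpha$, and $\alpha$ fixes $c_1$. Neither depends on $\eta$ or $N$. □

**Proof of Theorem 4.** For $0<c<c'$ we have

$$\rho_p(c)\le\rho_p(c')\le(c'/c)^2\rho_p(c).\tag{21}$$

For the first inequality, add the constant $c'-c$ to the signal, which leaves $a$ unchanged. For the second, multiply an observation with $f\in\mathcal F_{c'}$ by $c/c'$, and add independent noise to restore the variance. Then apply an estimator for $\mathcal F_c$ and multiply the result by $c'/c$.

Let $\mathcal C=\{c>0:\rho_p(c)\to\kappa^2c^2\}$ and $c_*=\inf\mathcal C$. By Theorems 1 and 3, $c_1\in\mathcal C$. By (3), $\mathcal C$ excludes all small $c$, so $c_*>0$. If $c\in\mathcal C$, then Theorem 2 and the second inequality in (21) show that $\rho_p(c')/(\kappa c')^2\to1$ uniformly in $c'\ge c$. The first inequality then shows that $c_*\in\mathcal C$. Hence $\mathcal C=[c_*,\infty)$.

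Let $c_p=r_p/\sqrt p\to c$. By Theorem 1, the ratio in the statement equals

$$\frac{1+\rho_p(c_p)}{1+\kappa^2c_p^2}.$$

If $0<c<\infty$, then (21) gives $\rho_p(c_p)/\rho_p(c)\to1$, so the ratio tends to one exactly when $c\in\mathcal C$. If $c=\infty$, it tends to one by the uniform convergence just noted. If $c=0$, it tends to one by Lemma 1. □
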